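\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{procedure}{Procedure}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\pval}{\mathrm{pval}}
\newcommand{\glob}{\textnormal{glob}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Power Bound for\\ ML-assisted Randomization Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to detect a treatment effect in an A/B experiment is to ask whether the treatment helps a machine learning (ML) model predict the outcome. Guo, Lee and Toulis (2025) built a randomization test on this idea from $k$-fold cross-validation errors. Their main theorem bounds its type II error by $O(k\exp(-Cn\Delta^2/(kM^4)))$, where $\Delta$ is the predictive value of the treatment and $M$ bounds the outcomes and predictors. In this paper, we give a short, self-contained proof. A deterministic inequality reduces the problem to one random variable, and a single use of the bounded differences inequality controls that variable. Under the same assumptions, the argument removes $k$ from both the exponent and the prefactor, and it allows ties among the test statistics. The resulting exponent is optimal up to a constant factor.
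\end{abstract}

\section{Introduction}
In a randomized experiment, the analyst knows how the treatments were drawn and can draw them again. Any statistic can therefore be turned into an exact test of the hypothesis that the treatment does nothing \citep{fisher}. Since validity is automatic, a statistic is judged by its power.

\citet{glt} propose a statistic that measures how much the cross-validation (CV) error of an ML model drops when the treatment is added as a predictor. Their main result, Theorem~2 of their paper, states that the type II error of the test decays exponentially in the sample size. The difficulty is that a CV error is an irregular function of the data. Each unit is used to train all but one of the fitted models, and changing that unit may change those models completely. The original proof handles this by treating validation error and training error separately, for each of three models, and then combining the estimates with union bounds.

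In this paper, we prove the theorem with no probabilistic analysis of any fitted model. For each fold, take the largest gap between empirical and population loss over the model class, and let $W$ be the average of these gaps. A training set is a union of folds, so $W$ controls training and validation at once. Indeed, for every data set,
\[
-W\ \le\ \text{CV error}-\text{best population loss}\ \le\ 3W .
\]
Unlike the CV error, $W$ moves by only $O(1/n)$ when one unit changes, and so it concentrates. Section~\ref{sec:power} states the resulting bound, and Appendix~\ref{sec:proofs} proves it in full, including the two textbook tools that it uses.

\subsection{Related Work}
The only earlier proof of the theorem that we know of is in \citet[Appendix B]{glt}. Its outline, which separates the observed and randomized statistics by a fixed threshold, is related to that of \citet{dobriban}. Permutation tests based on cross-validated prediction were used in experiments by \citet{ludwig}. Power analyses for other model-assisted randomization tests include \citet{zhao} and \citet{zheng}, who work with normal approximations.

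Bounding the CV error of an empirical risk minimizer by uniform deviations is an established technique \citep{kearns}, and two papers are especially close to ours. \citet{cornec} averages uniform deviations over the training sets and treats the validation sets by Hoeffding's inequality. \citet{aghbalou} control the validation sets uniformly as well. Using a Bernstein-type bounded differences inequality, they obtain a tail rate that does not depend on the number of folds, and we borrow this idea from them. Both papers assume finite VC dimension and bound several error terms separately. Bounded differences can also be applied to the CV error itself, but this requires a stable learning algorithm \citep[Section 2.4]{lei}, which is not assumed here.

The remaining tools are standard. We use symmetrization together with the inequality of \citet{mcdiarmid}, as in \citet{bartlett}. We handle the Monte Carlo $p$-value by Markov's inequality, as in \citet{berrett}. Our contribution is to reduce the whole power analysis to a single tail event.

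\section{Setup and Testing Procedure}\label{sec:setup}
We follow the setting of \citet{glt}. Unit $i\in\{1,\dots,n\}$ has covariates $X_i\in\mathcal X$, a treatment $Z_i\in\{0,1\}$ and an outcome $Y_i$. These are collected in $\bX$, $Z$ and $Y$. The vector $Z$ is drawn from a known design $\P_n$, independently of the covariates and the noise terms $\eps_i$. The spillover term in their outcome model is zero under both hypotheses considered here, which leaves
\begin{equation}\label{eq:model}
Y_i=\mu+b(X_i)+Z_i\,h(X_i)+\eps_i .
\end{equation}
The goal is to test $H_0^{\glob}:h=0$ against $H_1^{\glob}:h\ne0$ at level $\alpha\in(0,1)$.

\subsection{ML-assisted Randomization Test}
Let $\cF_1$ be a class of real functions on $\mathcal X\times\{0,1\}$, and partition the units into folds $D_1,\dots,D_k$, with $k\ge2$. For an assignment $z\in\{0,1\}^n$, let $\widehat f_j\in\cF_1$ be the model fitted to $(Y_i,X_i,z_i)_{i\notin D_j}$, and put
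\[
\CV(z)=\frac1n\sum_{j=1}^k\sum_{i\in D_j}\bigl(Y_i-\widehat f_j(X_i,z_i)\bigr)^2 .
\]
Let $\CV_0$ be the CV error of a second model, from a class $\cF_0$, that uses only $(Y,\bX)$. The test statistic is $t_n(Y,z,\bX)=\CV_0-\CV(z)$.

\begin{procedure}[\citealp{glt}]\label{proc}\leavevmode
\begin{enumerate}
\item Set $T_n=t_n(Y,Z,\bX)$.
\item Draw fresh independent assignments $Z^{(1)},\dots,Z^{(R)}$ from $\P_n$, and set $t^{(r)}=t_n(Y,Z^{(r)},\bX)$.
\item With an independent $U\sim\mathrm{Unif}[0,1]$, report
\[
\pval=\frac{\#\{r:t^{(r)}>T_n\}+U\bigl(1+\#\{r:t^{(r)}=T_n\}\bigr)}{R+1}.
\]
\end{enumerate}
\end{procedure}

\begin{remark}
The validity of Procedure~\ref{proc} is classical \citep[Section 15.2]{lehmann}. Under $H_0^{\glob}$, the $R+1$ statistics are exchangeable. Condition on their unordered values, and consider a value that occurs $a$ times and is exceeded $c$ times. With probability $a/(R+1)$, it is the value of $T_n$, and then $(R+1)\pval$ is uniform on $[c,c+a]$. These intervals tile $[0,R+1]$, so $\pval$ is uniform on $[0,1]$.
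\end{remark}

\section{Power Analysis}\label{sec:power}
For $f\in\cF_1$, write the population losses under the real and the redrawn treatment as
\[
L(f)=\E\bigl(Y_1-f(X_1,Z_1)\bigr)^2,\qquad
L'(f)=\E\bigl(Y_1-f(X_1,Z_1^{(r)})\bigr)^2 .
\]
With independent uniform signs $\sigma_i$, define the Rademacher complexity
\[
\cR_m(\cF_1;\P)=\E\sup_{f\in\cF_1}\Bigl|\frac1m\sum_{i=1}^m\sigma_i\bigl(Y_i-f(X_i,Z_i)\bigr)^2\Bigr| ,
\]
and define $\cR_m(\cF_1;\P^{(r)})$ by putting $Z_i^{(r)}$ in place of $Z_i$. As usual, suprema and fitted models are taken to be measurable. The next two assumptions are Assumptions~1 and~2 of \citet{glt}, without their conditions on $\cF_0$, which we do not need.

\begin{assumption}\label{a:iid}
The design assigns i.i.d.\ Bernoulli$(\pi)$ treatments, with $0<\pi<1$. The pairs $(X_i,\eps_i)$ are i.i.d., and the noise has conditional mean zero and finite variance. Almost surely, $|Y_i|\le M$.
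\end{assumption}

\begin{assumption}\label{a:class}\leavevmode
\begin{enumerate}
\item Every $f\in\cF_1$ satisfies $|f|\le M$.
\item Some minimizer $f_r^*$ of $L'$ over $\cF_1$ satisfies $\E[h(X_1)(f_r^*(X_1,1)-f_r^*(X_1,0))]\ge0$.
\item Both $\cR_m(\cF_1;\P)$ and $\cR_m(\cF_1;\P^{(r)})$ tend to zero as $m\to\infty$.
\end{enumerate}
\end{assumption}

We also keep the three standing conventions of their Appendix~B. First, each $\widehat f_j$ minimizes the squared training loss over $\cF_1$. Any choice of minimizer is allowed. Second, the folds are fixed and have a common size $m=n/k$. Remark~\ref{rem:folds} relaxes this. Third, $\alpha(R+1)\ge1$. This is necessary for the type II error to vanish, because $\pval\ge U/(R+1)$.

\begin{theorem}\label{thm:power}
Suppose that Assumptions~\ref{a:iid} and~\ref{a:class} hold, and define
\[
\Delta=\inf_{f\in\cF_1}L'(f)-\inf_{f\in\cF_1}L(f),\qquad
\rho_n=6\,\cR_{n/k}(\cF_1;\P)+2\,\cR_{n/k}(\cF_1;\P^{(r)}).
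\]
Under $H_1^{\glob}$, we have $\Delta\ge0$ and, with $x_+=\max\{x,0\}$,
\begin{equation}\label{eq:finite}
\P(\pval>\alpha)\le\frac2\alpha\exp\left(-\frac{n(\Delta-\rho_n)_+^2}{128M^4}\right).
\end{equation}
In particular, for fixed $k$ and all sufficiently large $n$,
\begin{equation}\label{eq:asym}
\P(\pval>\alpha)\le\frac2\alpha\exp\left(-\frac{n\Delta^2}{512M^4}\right).
\end{equation}
\end{theorem}

The right side of \eqref{eq:asym} is $O(k\exp(-Cn\Delta^2/(kM^4)))$ with $C=1/512$. Theorem~\ref{thm:power} therefore contains Theorem~2 of \citet{glt}. The number of folds now affects only how large $n$ must be. The following example shows that the exponent in \eqref{eq:asym} cannot be improved in general, apart from its constant.

\begin{example}[Sharpness]\label{ex:sharp}
Fix $R$ and $\theta\in(0,1/2]$, and take $\pi=1/2$. Let $X_i\sim\mathrm{Bernoulli}(\theta)$, let $\xi_i$ be independent uniform signs, and set
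\[
Y_i=MX_i(2Z_i-1)+M(1-X_i)\xi_i,\qquad \cF_1=\{(x,z)\mapsto M(2z-1)\}.
\]
Here $h(x)=2Mx$, and both assumptions hold. Each loss is either $0$ or $4M^2$. The number of nonzero losses is $\mathrm{Bin}(n,(1-\theta)/2)$ under $Z$ and $\mathrm{Bin}(n,1/2)$ under each $Z^{(r)}$, so $\Delta=2M^2\theta$. These $R+1$ counts are independent. If the first equals $\lfloor n/2\rfloor+1$ and the others are at most $n/2$, then $\pval=(R+U)/(R+1)\ge U$. By Stirling's formula, the type II error is thus at least a constant times $n^{-1/2}(1-\theta^2)^{n/2}$. Since $1-\theta^2>e^{-2\theta^2}$, this exceeds $e^{-n\theta^2}=\exp(-n\Delta^2/(4M^4))$ for large $n$.
\end{example}

\subsection{Comparison to the Original Proof}
The proof of \citet{glt} has four lemmas. The first two apply Hoeffding's inequality to a validation fold, given the training data. The third bounds the excess risk of a fitted model by Theorem~4.10 of \citet{wainwright}, which itself rests on symmetrization and bounded differences. The fourth locates the observed and randomized statistics separately and places a threshold between them. Altogether, $4k+4$ tail events are combined for each randomization.

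Our proof bounds one tail event, and it uses only the two tools behind their third lemma. Three observations account for the difference.
\begin{enumerate}
\item The term $\CV_0$ cancels when $t^{(r)}$ is compared with $T_n$, so the second model needs no analysis.
\item The same fold deviations control both training and validation. This removes the conditioning on training data, the separate validation bounds and the union bound over folds.
\item The deviations for the real and the redrawn treatment can be added before concentration is applied. This removes the threshold.
\end{enumerate}
For $\Delta\ge0$, we use the same identity as they do, Equation~\eqref{eq:identity} below, but we obtain it by cancelling the squares instead of decomposing both risks.

Two further differences concern the scope of the arguments. The original proof assumes that $t^{(r)}\ne T_n$ almost surely. Ties do have positive probability, since $Z^{(r)}$ can equal $Z$, and our proof covers them. On the other hand, \eqref{eq:finite} evaluates the complexities at the fold size $n/k$, while their fourth lemma uses the training size $n-n/k$. We therefore do not claim that \eqref{eq:finite} improves that lemma at every finite $n$. This has no effect on the theorem, in which $k$ is fixed.

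\section{Conclusion}
We have derived the power bound for ML-assisted randomization tests from one deterministic inequality and one concentration inequality. The argument gives an exponent of the right order, with no dependence on the number of folds or randomizations. Like the original theorem, it concerns empirical risk minimizers in Bernoulli designs. It would be useful to find an equally direct argument for learners such as random forests, which do not minimize a loss over a fixed class.

\appendix
\section{Proofs on the Test Power}\label{sec:proofs}

\subsection{Preliminaries}
All suprema and infima are over $f\in\cF_1$. Let $\ell_i(f)=(Y_i-f(X_i,Z_i))^2$, which lies in $[0,4M^2]$, and define
\[
L_j(f)=\frac1m\sum_{i\in D_j}\ell_i(f),\qquad
w_j=\sup|L_j-L|,\qquad
W=\frac1k\sum_{j=1}^k w_j .
\]

\begin{lemma}\label{lem:sandwich}
For every data set, $\ \inf L-W\le\CV(Z)\le\inf L+3W$.
\end{lemma}
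\begin{proof}
Let $L_{-j}$ and $w_{-j}$ be the averages of $L_l$ and $w_l$ over $l\ne j$. Then $\widehat f_j$ minimizes $L_{-j}$, and $\sup|L_{-j}-L|\le w_{-j}$. Hence
\[
\inf L\ \le\ L(\widehat f_j)\ \le\ \inf L_{-j}+w_{-j}\ \le\ \inf L+2w_{-j}.
\]
Also, $|L_j(\widehat f_j)-L(\widehat f_j)|\le w_j$. Now average over $j$. The average of $L_j(\widehat f_j)$ is $\CV(Z)$, and both $w_j$ and $w_{-j}$ average to $W$.
\end{proof}

The second lemma is the bounded differences inequality. We recall its standard proof for completeness.

\begin{lemma}[\citealp{mcdiarmid}]\label{lem:mcd}
Let $S$ be a function of $n$ independent variables that changes by at most $c$ when any one of them is replaced. Then $\P(S-\E S\ge s)\le\exp(-2s^2/(nc^2))$ for $s\ge0$.
\end{lemma}
\begin{proof}
Reveal the variables one at a time. Given the past, each increment of the conditional mean of $S$ is centered and lies in an interval of length $c$. The second derivative of its log moment generating function is the variance of a law on that interval, and so is at most $c^2/4$. The function itself is therefore at most $\lambda^2c^2/8$ at $\lambda$. Iterating gives $\E e^{\lambda(S-\E S)}\le e^{n\lambda^2c^2/8}$. Apply Markov's inequality with $\lambda=4s/(nc^2)$.
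\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}
\begin{proof}
\noindent\underline{Step 1. One randomization.}
Fix $r$, write $Z'=Z^{(r)}$, and define $W'$ like $W$, with $(Z',L')$ in place of $(Z,L)$. If $t^{(r)}\ge T_n$, then Lemma~\ref{lem:sandwich}, applied to both assignments, gives
\[
\inf L'-W'\ \le\ \CV(Z')\ \le\ \CV(Z)\ \le\ \inf L+3W .
\]
Thus $t^{(r)}\ge T_n$ implies $S\ge\Delta$, where $S=3W+W'$.

To bound $\E S$, let $\tilde\ell_i$ be the losses on an independent copy of the data. By Jensen's inequality, and because swapping $\ell_i$ with $\tilde\ell_i$ preserves the joint law,
\[
\E w_j\le\E\sup\Bigl|\frac1m\sum_{i\in D_j}(\ell_i-\tilde\ell_i)\Bigr|
=\E\sup\Bigl|\frac1m\sum_{i\in D_j}\sigma_i(\ell_i-\tilde\ell_i)\Bigr|
\le2\cR_m(\cF_1;\P).
\]
The same argument applies to $Z'$, so $\E S\le\rho_n$.

The variable $S$ is a function of the $n$ independent vectors $(Y_i,X_i,Z_i,Z_i')$. Replacing one of them affects a single $w_j$, by at most $4M^2/m$. It therefore changes $W$ by at most $4M^2/n$, and likewise $W'$. Lemma~\ref{lem:mcd} with $c=16M^2/n$ gives
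\begin{equation}\label{eq:one}
\P(t^{(r)}\ge T_n)\le\P(S\ge\Delta)\le\exp\left(-\frac{n(\Delta-\rho_n)_+^2}{128M^4}\right)=:\beta ,
\end{equation}
where the second inequality is trivial if $\Delta\le\rho_n$.

\medskip
\noindent\underline{Step 2. The $p$-value.}
Let $N=\#\{r:t^{(r)}\ge T_n\}$, so that $\pval\le(N+1)/(R+1)$. Since $N$ is an integer and $\alpha(R+1)\ge1$, the event $\pval>\alpha$ forces $N\ge\lfloor\alpha(R+1)\rfloor\ge\alpha R/2$. By \eqref{eq:one}, $\E N\le R\beta$. Markov's inequality now gives $\P(\pval>\alpha)\le2\beta/\alpha$, which is \eqref{eq:finite}.

\medskip
\noindent\underline{Step 3. The sign of $\Delta$.}
Consider one unit and drop its index. For $f\in\cF_1$, put $\delta(x)=f(x,1)-f(x,0)$. The pairs $(X,Z)$ and $(X,Z')$ have the same law, so the squared terms cancel in $L'(f)-L(f)$. By \eqref{eq:model}, $\E[Y(Z-Z')\mid X,\eps]=\pi(1-\pi)h(X)$. Hence
\begin{equation}\label{eq:identity}
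L'(f)-L(f)=2\,\E[Y(Z-Z')\delta(X)]=2\pi(1-\pi)\,\E[h(X)\delta(X)].
\end{equation}
Condition~2 of Assumption~\ref{a:class} then gives $\Delta\ge L'(f_r^*)-L(f_r^*)\ge0$.

Finally, \eqref{eq:asym} is trivial if $\Delta=0$. If $\Delta>0$, Condition~3 gives $\rho_n\le\Delta/2$ for large $n$, and \eqref{eq:asym} follows from \eqref{eq:finite}.
\end{proof}

\begin{remark}[Other folds]\label{rem:folds}
Folds drawn once, independently of the data and the assignments, are covered by conditioning on them. If $k$ does not divide $n$, take folds whose sizes differ by at most one. Let $L_j$ be the mean loss on $D_j$, and set $W=\sum_j|D_j|w_j/n$. Every training set contains at least $n/3$ units, so its mean loss is uniformly within $3W$ of $L$. Lemma~\ref{lem:sandwich} then holds with $7W$ in place of $3W$. Running the proof with $S=7W+W'$ gives \eqref{eq:asym} with $2048$ in place of $512$.
\end{remark}

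\end{document}
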